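# All-Pass Spectral Bounds on Predictability Under Reversible Markovian Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mostafavi, Egger, Dán and Gross measure the predictability of network performance by the total variation distance between its forecast and marginal distributions. For finite, ergodic, reversible Markov conditions, they bound it using the spectrum seen from the observed state. Their bound can overestimate the predictable horizon by an arbitrarily large factor, even for a Geo/Geo/1/K queue. We show that the power of each eigenvalue in it can be replaced by any all-pass filter whose delay is below the lead time, with an explicit error that does not depend on the number of states. This yields a time $\tau$, computed from the same spectral data by least squares, that bounds the worst-case horizon from both sides. At a fixed threshold, when $\tau$ is large compared with the relaxation time seen from the observed state, every system with these data has horizon at most $(2+o(1))\tau$, and some system with these data has horizon at least $(1-o(1))\tau$. The constant 2 cannot be lowered. Without the condition on the relaxation time, the two sides match up to a change of threshold and a factor depending only on the threshold.

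## I. Introduction

A network with a delay target can act ahead of time only if its present measurements say something about its later performance. The time for which a measurement stays informative decides how often a queue must be sampled and how late a report may arrive.

Mostafavi et al. [1] formalized this question. Their main general result, the spectral-based predictability bound [1, Theorem 2], controls predictability at lead time $L$ through $\sum_{j\ge2}\lambda_j^{2L}f_j^2(x)$. Here $\lambda_j$ and $f_j$ are the eigenvalues and eigenfunctions of the condition chain, and $x$ is the observed state. They report that the bound deteriorates for long queues. The weights $f_j^2(x)$ add up to about $1/\pi(x)$, which is very large for a rare state, and the bound waits for all of this weight to decay.

We ask how much better one can do with the same information. Our starting point is that a forecast probability lies in $[0,1]$ at every lead time. Large modal terms must therefore cancel at early times, and this restricts their sum at later times. For finite, irreducible, aperiodic, reversible chains, our contributions are as follows.

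- We prove a spectral bound in which a Blaschke product, the transfer function of an all-pass filter, replaces the power of the eigenvalue (Theorem 1).
- For every set of spectral data, we bound the worst-case horizon from both sides by one computable time $\tau$. The bounds differ by a factor $2+o(1)$ when the threshold is fixed and $\tau$ dominates the relaxation time (Theorem 2).
- We construct systems that attain the constant 2 in the limit (Theorem 3).
- If only a gap $\xi$ for the modes present in the forecast is known, we reduce the leading term of the horizon bound by a factor that tends to $\boldsymbol\pi/2$ as $\xi\to0$ (Proposition 1).
- For a stable Geo/Geo/1/K queue observed full, with $K\to\infty$, our horizon bound is within a factor 2 of the truth at every load. The corresponding factor for [1] is unbounded in light traffic (Proposition 2).

Section II reviews earlier work, Section III gives the model, and Section IV contains the analysis. Section V compares the bounds numerically and Section VI concludes.

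## II. Related Works

The sum used in [1] is the chi-squared distance of the chain from equilibrium [2]. Chen and Saloff-Coste [3] analyze its decay from a given initial law. Rabinovich et al. [4] sharpen spectral bounds for a single function by discarding the modes orthogonal to it, and we use this idea too.

Total variation can decay well before the chi-squared distance, as Lubetzky and Peres [5] show for Ramanujan graphs. Entropy and $L^p$ inequalities [6], [7] also draw conclusions beyond $L^2$ from a spectral gap. These arguments need control of essentially the whole spectrum. We assume nothing about modes that vanish at the observed state.

The closest precedent for our upper bound is the work of Szehr, Reeb and Wolf [8], which builds on Nikolski [9]. They bound powers of a Markov matrix by reducing $z^L$, in the algebra of absolutely summable power series, modulo the Blaschke product of the minimal polynomial. We take this reduction from them. Our Blaschke product need not vanish on the spectrum, because the part that survives is charged to the weights $f_j^2(x)$. Our error term also has no factor depending on the degree. The match with a lower bound needs both features.

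The lower bound uses the correspondence between orthogonal polynomials and birth–death chains of Karlin and McGregor [10], and the strong stationary dual of Diaconis and Fill [11]. Sums of reciprocal gaps are known to govern the mixing of birth–death chains [12], and Miclo [13] relates absorption times of general reversible chains to their full Dirichlet spectrum. We are not aware of an earlier two-sided bound on the worst total variation horizon compatible with a given spectral measure. The example in Theorem 3 follows the idea of realizing a positive exponential polynomial with additional states, familiar from phase-type distributions [14].

## III. System Model and Problem Formulation

### A. Notations

Logarithms are natural. We write $\pi$ for the stationary distribution and $\boldsymbol\pi=3.14\ldots$ for the constant. The inner product and norm of $L^2(\pi)$ are $\langle\cdot,\cdot\rangle_\pi$ and $\|\cdot\|_\pi$.

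### B. Markovian Model of System State

The condition $X_n$ is an irreducible, aperiodic, reversible Markov chain on a finite set with at least two states. Its transition matrix $P$ has eigenvalues $\lambda_1=1$ and $\lambda_j\in(-1,1)$ for $j\ge2$, with real eigenfunctions $f_j$ orthonormal in $L^2(\pi)$.

Given $X_n=y$, the discrete performance measure $Z_n$ has law $r_y$, independently of the past. Its marginal law is $\bar r=\sum_y\pi(y)r_y$. A *system* is such a pair $(P,r)$ together with an observed state $x$.

### C. Predictability Model and Definitions

Following [1], the predictability at lead time $L$ is
$$D_x(L)=\Big\|\sum_yP^L(x,y)\,r_y-\bar r\Big\|_{\rm TV}.$$
With $R=\sum_z\sum_y\pi(y)r_y(z)^2/\bar r(z)$ and $\lambda_*=\max_{j\ge2}|\lambda_j|$, Theorem 2 of [1] states that
$$D_x(L)\le\sqrt{\tfrac{R-1}{2}}\Big(\sum_{j\ge2}\lambda_j^{2L}f_j^2(x)\Big)^{1/2}\le\sqrt{\tfrac{R-1}{2}}\;\lambda_*^L\Big(\frac1{\pi(x)}-1\Big)^{1/2}.\tag{1}$$
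We assume $R>1$, since otherwise $D_x\equiv0$. We use a state-by-state version of the predictable horizon of [1].

**Definition 1.** For $\epsilon\in(0,1)$, the horizon is
$$H_\epsilon(x)=\min\{L\ge0:\ D_x(t)<\epsilon\text{ for all }t\ge L\}.$$

**Definition 2.** The *spectral data* of a system are
$$\nu=\sum_{j\ge2}f_j^2(x)\,\delta_{|\lambda_j|},\qquad \eta=\min\{1,R-1\}^{1/2}.$$
The relaxation time seen from $x$ is $t_x=1/(1-\max\operatorname{supp}\nu)$. The *worst-case horizon* $H^*_\epsilon(\nu,\eta)$ is the supremum of $H_\epsilon$ over all systems, of any size, with these data.

The first bound in (1) depends only on $\nu$ and $R$ and is nondecreasing in $R$. No valid bound with these two properties can certify a horizon below $H^*_\epsilon$. Our problem is to estimate $H^*_\epsilon$, and the answer involves the following quantity.

**Definition 3.** Let $\nu$ have $M$ atoms. For $0\le k\le M$, let $Q_k$ minimize $\int Q^2d\nu$ over real polynomials of degree at most $k$ with $Q(1)=1$. Put
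$$\chi_k=\Big(\int Q_k^2\,d\nu\Big)^{1/2},\qquad \tau_k=Q_k'(1).$$
For $s>0$, let $k(s)$ be the least $k$ with $\eta\chi_k\le s$. The *spectral horizon* is $\tau(s)=\tau_{k(s)}$.

The minimizer is unique (Appendix B), and $k(s)$ exists because $\chi_M=0$. If the eigenvalues are nonnegative, then $\int\lambda^td\nu=P^t(x,x)/\pi(x)-1$. In that case $\chi_k$ and $\tau_k$ depend only on $\pi(x)$ and the return probabilities up to time $2k$.

## IV. Predictability Analysis

Let $\mathcal V$ be the set of $j\ge2$ such that $f_j(x)\langle f_j,r_\cdot(z)\rangle_\pi\ne0$ for some $z$. These are the modes present in the forecast. We begin with a standard expansion.

**Lemma 1.** For a set $A$ of performance values, let $g_A(y)=r_y(A)-\bar r(A)$ and $p_A(t)=P^tg_A(x)$. Then $D_x(t)=\sup_A|p_A(t)|\le1$, and
$$p_A(t)=\sum_{j\in\mathcal V}c_jf_j(x)\lambda_j^t\quad\text{with}\quad\sum_jc_j^2\le\|g_A\|_\pi^2\le\frac{\eta^2}4.$$
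In particular,
$$D_x(L)\le\frac\eta2\Big(\sum_{j\in\mathcal V}\lambda_j^{2L}f_j^2(x)\Big)^{1/2}.\tag{2}$$

*Proof:* Take $c_j=\langle g_A,f_j\rangle_\pi$. Since $r_y(A)\in[0,1]$, its variance is at most $1/4$. Cauchy–Schwarz also gives
$$g_A(y)^2\le\|r_y-\bar r\|_{\rm TV}^2\le\frac14\sum_z\frac{(r_y(z)-\bar r(z))^2}{\bar r(z)},$$
and the right side has $\pi$-average $(R-1)/4$. A second use of Cauchy–Schwarz gives (2). ∎

Inequality (2) has the same weakness as (1). We now use the constraint $|p_A(t)|\le1$.

### A. The All-Pass Bound

For $\theta_1,\dots,\theta_k$ in the open unit disc, define
$$B(z)=\prod_{i=1}^k\frac{z-\theta_i}{1-\bar\theta_iz},\qquad w_i=\frac{1+|\theta_i|}{1-|\theta_i|}.$$
Then $|B|=1$ on the unit circle. We call $\sum_iw_i$ the *delay* of $B$. For example, $z^k$ has delay $k$. Below, $w\ge1$ is any upper bound on the $w_i$.

**Lemma 2.** Let $N\ge1$ be an integer and $\delta\in(0,1]$, and suppose that $B$ has delay at most $(1-\delta)N$. Put
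$$E=3\delta^{-3/2}\exp\Big(-\frac{\delta^{3/2}N}{2w}\Big).$$
There are a polynomial $u$ and a power series $q(z)=\sum_{s\ge0}q_sz^s$ such that, for $|z|\le1$,
$$z^N=B(z)u(z)+q(z),\qquad|u(z)|\le1+E,\qquad\sum_s|q_s|\le E.$$

*Proof:* See Appendix A.

**Theorem 1 (All-Pass Predictability Bound).** Let $B,N,\delta,w$ be as in Lemma 2. For every system and all integers $d\ge1$ and $L\ge dN$,
$$D_x(L)\le\frac\eta2\Big(\sum_{j\in\mathcal V}\lambda_j^{2(L-dN)}\,|B(\lambda_j^d)|^2f_j^2(x)\Big)^{1/2}+6\delta^{-3/2}\exp\Big(-\frac{\delta^{3/2}N}{2w}\Big).\tag{3}$$

*Proof:* Let $m=L-dN$, and let $S$ be the first term on the right of (3). Substitute $z=\lambda_j^d$ in Lemma 2, multiply by $c_jf_j(x)\lambda_j^m$, and sum over $j$. This gives
$$p_A(L)=\sum_{j\in\mathcal V}c_jf_j(x)\lambda_j^mB(\lambda_j^d)u(\lambda_j^d)+\sum_{s\ge0}q_s\,p_A(m+ds).$$
The first sum has modulus at most $(1+E)S$ by Cauchy–Schwarz. The second has modulus at most $E$ because $|p_A|\le1$. If $S\le1$, the total is at most $S+2E$. If $S>1$, then (3) is trivial. ∎

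The zeros of $B$ can be placed where the weights $f_j^2(x)$ are large. A zero at $\lambda_j$ removes that mode at a cost in delay of $(1+|\lambda_j|)/(1-|\lambda_j|)$, whatever its weight.

**Remark 1.** A form of (3) holds for nonreversible chains and for any conditional law $\sigma$ of the present state, such as one arising from delayed or aggregated observations. Substitute $z=P^d$ in Lemma 2. Since $P^d$ is a contraction of $L^2(\pi)$, von Neumann's inequality [15] gives $\|u(P^d)\|\le\max_{|z|\le1}|u(z)|$. The same proof then yields (3) with the square root replaced by the $L^2(\pi)$ norm of the density of $(\sigma-\pi)P^{L-dN}B(P^d)$.

From now on, $\Lambda=6+2\log(1/\epsilon)$.

**Corollary 1.** If $B$ has delay at most $T$ and $\eta^2\sum_{j\in\mathcal V}|B(\lambda_j^d)|^2f_j^2(x)\le\epsilon^2$, then
$$H_\epsilon(x)\le d\,\big\lceil T+\sqrt{\Lambda wT}+\Lambda w\big\rceil.$$

*Proof:* Let $N$ be the ceiling above and $\delta=1-T/N$. Since $N-T\ge\sqrt{\Lambda wT}+\Lambda w$, we have $(N-T)^2\ge\Lambda wN$, that is, $\delta^2N\ge\Lambda w$. With $s=\delta^{-1/2}\ge1$, the last term of (3) is at most $6s^3e^{-\Lambda s/2}$. This decreases on $s\ge1$ because $\Lambda\ge6$, so it is at most $6e^{-3}\epsilon<\epsilon/2$. The first term is at most $\epsilon/2$ for all $L\ge dN$. ∎

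### B. The Worst-Case Horizon

The next lemma turns the polynomials of Definition 3 into systems that stay predictable.

**Lemma 3.** Let $1\le k\le M$.

(a) The polynomial $Q_k$ has $k$ zeros $\vartheta_1,\dots,\vartheta_k$, all in $[0,1-1/t_x]$, and $\tau_k=\sum_i(1-\vartheta_i)^{-1}$. Moreover, $0=\tau_0<\tau_1<\dots<\tau_M$.

(b) For $0\le j<k$, we have $\tau_k-\tau_j\le t_x\,\chi_j/\chi_{k-1}$.

(c) Let $S_k$ be a sum of independent geometric variables on $\{1,2,\dots\}$ with means $(1-\vartheta_i)^{-1}$. There is a birth–death system with binary performance and spectral data $(\nu,\eta)$ whose predictability satisfies
$$\hat D(L)\ge\frac{\eta^2\chi_{k-1}^2}{1+\eta^2\chi_{k-1}^2}\,\Pr(S_k>L)\qquad\text{for all }L\ge0.$$

*Proof:* See Appendix B.

**Theorem 2 (Two-Sided Horizon Bound).** Let $(\nu,\eta)$ be any spectral data and let $\epsilon\in(0,1)$. Put $\tau=\tau(\epsilon)$ and $\kappa=\sqrt{2/(1-\epsilon)}$. Then
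$$\tau-\kappa\Big(\sqrt{t_x\tau}+\frac{t_x}{\epsilon}\Big)\ \le\ H^*_\epsilon(\nu,\eta)\ \le\ 2\big\lceil\tau+\sqrt{\Lambda t_x\tau}+\Lambda t_x\big\rceil.\tag{4}$$
In particular, for fixed $\epsilon$ and $\tau/t_x\to\infty$,
$$(1-o(1))\,\tau\le H^*_\epsilon(\nu,\eta)\le(2+o(1))\,\tau.$$
Whatever the value of $t_x$,
$$H^*_\epsilon(\nu,\eta)\le4\Lambda\tau\qquad\text{and}\qquad H^*_{\epsilon^2/10}(\nu,\eta)\ge\tau/2.\tag{5}$$

*Proof:* Let $k=k(\epsilon)$. If $k=0$, then $\tau=0$, and (2) gives $H^*_\epsilon=0$. So assume $k\ge1$, which implies $\tau\ge1$.

*Upper bounds.* Let $B$ have the zeros $\vartheta_i^2$, where $\vartheta_i$ are the zeros of $Q_k$. For $\lambda\in[-1,1]$,
$$|B(\lambda^2)|\le\prod_i\frac{\big||\lambda|-\vartheta_i\big|\,(1+\vartheta_i)}{1-\vartheta_i^2}=|Q_k(|\lambda|)|.$$
Also
$$w_i=\frac{1+\vartheta_i^2}{1-\vartheta_i^2}\le\frac1{1-\vartheta_i}\le\min\{t_x,\tau\},\qquad\sum_iw_i\le\tau.$$
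Corollary 1 therefore applies, with $d=2$ and $T=\tau$, to every system with the given data. Taking $w=t_x$ gives the upper bound in (4). Taking $w=\tau$ gives $H^*_\epsilon\le2\tau(2+\sqrt\Lambda+\Lambda)\le4\Lambda\tau$.

*Lower bound in (5).* The variable $S_k$ has mean $\tau$ and variance at most $\tau^2$. Cantelli's inequality gives $\Pr(S_k>\tau/2)\ge1/5$. Since $\eta\chi_{k-1}>\epsilon$, Lemma 3(c) gives $\hat D(L)\ge\epsilon^2/10$ for all $L\le\tau/2$.

*Lower bound in (4).* Let $j=k(\kappa)\le k$. Lemma 3(b) gives $\tau_j\ge\tau-\kappa t_x/\epsilon$, which is trivially true if $j=k$. If $j=0$, the left side of (4) is thus nonpositive and there is nothing to prove.

Otherwise $\eta\chi_{j-1}>\kappa$, and $S_j$ has variance at most $t_x\tau_j\le t_x\tau$. For $0\le L\le\tau_j-\kappa\sqrt{t_x\tau}$, Chebyshev's inequality and Lemma 3(c) give
$$\hat D(L)\ge(1-\kappa^{-2})^2\ge1-2\kappa^{-2}=\epsilon.\qquad∎$$

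With $Z_n=X_n$, the horizon is the total variation mixing time from $x$. So when $\tau/t_x\to\infty$ at fixed $\epsilon$, a reversible chain mixes from $x$ within $2+o(1)$ times the mixing time of the birth–death chain of Appendix B, started at its endpoint $0$.

The factor 2 in (4) comes from the problem and not from the proof.

**Theorem 3.** For every $\epsilon\in(0,1)$ there is a sequence of systems with $Z_n=X_n$ for which $\tau(\epsilon)/t_x\to\infty$ and $H_\epsilon(x)/\tau(\epsilon)\to2$.

*Proof:* See Appendix C.

### C. Spectral Gap Impact

Theorem 1 also improves the second inequality in (1) for slowly varying conditions.

**Proposition 1.** Suppose that $|\lambda_j|\le1-\xi$ for all $j\in\mathcal V$, where $0<\xi<1$, and that $\eta^2/\pi(x)\le e^\ell$ with $\ell\ge1$. Then
$$H_\epsilon(x)\le\frac{\ell+C_\epsilon\sqrt\ell}{\boldsymbol\pi\,\xi},$$
where $C_\epsilon$ depends only on $\epsilon$.

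*Proof:* See Appendix D.

Under the same hypothesis, (2) gives the leading term $\ell/(2\log\frac1{1-\xi})$, which is about $\ell/(2\xi)$ for small $\xi$. Modes outside $\mathcal V$ may be arbitrarily slow. We do not claim that the constant $1/\boldsymbol\pi$ is optimal.

### D. Geo/Geo/1/K Queue Predictability

Let $0<\alpha<\mu<1$ be the arrival and service probabilities. The queue length moves up with probability $a=\alpha(1-\mu)$ and down with probability $b=\mu(1-\alpha)$, and moves that would leave $\{0,\dots,K\}$ are suppressed. In state $y$, the sojourn time is a sum of $y+1$ geometric service times. Put $\beta=a/b$ and $\gamma=1-(\sqrt b-\sqrt a)^2$.

**Proposition 2.** Fix $\alpha,\mu,\epsilon$, let $x=K$, and let $K\to\infty$.

(a) The horizon of the sojourn time is $(1+o(1))K/(\mu-\alpha)$.

(b) Corollary 1 and Proposition 1 bound it, respectively, by
$$\Big(\frac2{\mu-\alpha}-1+o(1)\Big)K\qquad\text{and}\qquad\Big(\frac{\log(1/\beta)}{\boldsymbol\pi(1-\gamma)}+o(1)\Big)K.$$

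(c) Both bounds in (1) exceed $\epsilon$ up to lead time
$$\Big(\frac{\log(1/\beta)}{2\log(1/\gamma)}-o(1)\Big)K.$$

*Proof:* (a) The drift is $a-b=-(\mu-\alpha)$. Apply the law of large numbers at time $cK/(\mu-\alpha)$. If $c<1$, the queue length is of order $K$ with probability tending to one, while the stationary sojourn time is tight. If $c>1$, the queue has emptied with probability tending to one. By then it has merged with a stationary copy driven by the same increments.

(b) The nontrivial eigenvalues, listed in [1, Theorem 3], are
$$\gamma_i=1-a-b+2\sqrt{ab}\cos\frac{i\boldsymbol\pi}{K+1}\in(0,\gamma),\qquad1\le i\le K.$$
Comparison with the integral of a decreasing function gives
$$\sum_i\frac1{1-\gamma_i}\le\frac{K+1}{\boldsymbol\pi}\int_0^{\boldsymbol\pi}\frac{d\omega}{a+b-2\sqrt{ab}\cos\omega}=\frac{K+1}{\mu-\alpha}.$$
Use Corollary 1 with the zeros $\gamma_i$, $d=1$, $w=2/(1-\gamma)$ and $T=2(K+1)/(\mu-\alpha)-K$. For the second bound, take $\xi=1-\gamma$ and $\ell=K\log(1/\beta)+O(1)$.

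(c) With $\omega=\boldsymbol\pi/(K+1)$, the eigenfunction of $\gamma_1$ is proportional to $\beta^{-y/2}\big(\sin y\omega-\sqrt\beta\sin(y+1)\omega\big)$. After normalization, its square at $y=K$ is of order $K^{-3}\beta^{-K}$. Also $\gamma_1\to\gamma$. Lemma 1 with $A=\{1\}$ gives $R-1\ge4\mu^2\pi(0)(1-\pi(0))$, which stays away from zero. Keeping only this mode in (1) proves the claim. ∎

As $\alpha\to0$ with $\mu$ fixed, $\gamma\to1-\mu$ and $\beta\to0$. The coefficient in (c) then diverges, while the first coefficient in (b) stays below twice the true one.

## V. Numerical Results

The table evaluates the closed-form coefficients of Proposition 2 for $\mu=0.5$. Entries are slots of horizon per buffer position in the limit $K\to\infty$. The first row is the load $0.85$ studied in [1].

| $\alpha$ | True horizon | Bound (1), at least | Corollary 1 | Proposition 1 |
|---|---|---|---|---|
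| 0.425 | 13.33 | 26.64 | 25.67 | 17.01 |
| 0.05 | 2.22 | 4.44 | 3.44 | 3.32 |
| 0.001 | 2.00 | 5.47 | 3.01 | 4.69 |

The last two columns come from two choices of $B$ in Theorem 1. Zeros at the eigenvalues do better at the lightest load, and the zeros of Appendix D do better at the other two.

## VI. Conclusions

The spectral data used in [1] give more information about the horizon than the chi-squared sum extracts from them. When the spectral horizon dominates the relaxation time, it determines the worst-case horizon at a fixed threshold within a factor $2+o(1)$, and the upper constant is sharp.

Theorem 2 concerns the worst system with given data, so an individual system may lose predictability earlier. It remains open to determine, for each set of data, where between $\tau$ and $2\tau$ the worst case lies.

## Appendix A: Proof of Lemma 2

Put
$$y=\frac{\sqrt{\delta/2}}{w},\qquad\rho=\frac{1+y}{1-y},\qquad T=\Big(1-\frac\delta2\Big)N,\qquad\Delta=N-T=\frac{\delta N}2.$$
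Since $w_iy<1$, we have $\rho|\theta_i|<1$. Hence $B(z)=\sum_sb_sz^s$ is analytic on $|z|\le\rho$ and has no zeros in the annulus $1\le|z|\le\rho$.

*The logarithmic derivative.* Let
$$G(z)=\frac{zB'(z)}{B(z)}=\sum_i\Big(\frac1{1-\theta_i/z}+\frac1{1-\bar\theta_iz}-1\Big).$$
Expand in geometric series and use that $s^m+s^{-m}$ increases for $s\ge1$. On the annulus this gives
$$|G|\le\frac12\sum_i\Big(\frac{1+|\theta_i|\rho}{1-|\theta_i|\rho}+\frac{1+|\theta_i|/\rho}{1-|\theta_i|/\rho}\Big)=\sum_i\frac{w_i(1-y^2)}{1-w_i^2y^2}\le\frac{(1-\delta)N}{1-\delta/2}\le T.\tag{A.1}$$
In particular, $|B'|\le T$ on the unit circle. Integrating along radii gives $|B|\le\rho^T$ on $|z|=\rho$.

For $0\le s<1$, the curve $\omega\mapsto(1-se^{\pm i\omega})^{-1}$ is a circle of radius $\frac s{1-s^2}\le\frac14\cdot\frac{1+s}{1-s}$. Comparing with the first sum in (A.1), we obtain
$$\int_{|z|=\rho}|dG|\le\boldsymbol\pi T.$$

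*The coefficients of $B$.* Let $s>T$ be an integer and $z=\rho e^{i\omega}$. The function $F=B(z)z^{-s}$ satisfies $dF/d\omega=i(G-s)F$. Integration by parts gives
$$|b_s|=\frac1{2\boldsymbol\pi}\Big|\int F\,d\omega\Big|=\frac1{2\boldsymbol\pi}\Big|\int\frac{F\,dG}{(G-s)^2}\Big|\le\frac{T\rho^{T-s}}{2(s-T)^2}.\tag{A.2}$$

*Division.* Define
$$u(z)=\sum_{s=0}^N\bar b_sz^{N-s},\qquad v(z)=\sum_{j\ge1}\bar b_{N+j}z^{-j},\qquad q=z^N-Bu.$$
The function $q$ is analytic on the closed unit disc. On the unit circle $z^N\bar B=u+v$, and so $q=Bv$ there.

Let $\|\cdot\|_2$ be the normalized $L^2$ norm on the unit circle, and let $c=T\rho^{-\Delta}/(2\Delta^{3/2})$. We have $\sum_{j\ge1}(\Delta+j)^{-4}\le\Delta^{-3}$ and $\sum_{j\ge1}(\Delta+j)^{-2}\le\Delta^{-1}$. Parseval's identity and (A.2) therefore give
$$\|q\|_2=\|v\|_2\le c,\qquad\|(zv)'\|_2\le c\Delta.$$
Consequently $\|(zq)'\|_2\le Tc+\Delta c=Nc$. Cauchy–Schwarz, used as in Carlson's inequality, yields
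$$\sum_s|q_s|\le\Big(\sum_{s\ge0}(N+s+1)^{-2}\Big)^{1/2}\big(N\|q\|_2+\|(zq)'\|_2\big)\le2c\sqrt N\le\Big(\frac2\delta\Big)^{3/2}\rho^{-\Delta}.$$
Since $\rho\ge e^{2y}$ and $2y\Delta=\delta^{3/2}N/(\sqrt2\,w)$, this is at most $E$.

Finally, $|u|=|z^N-q|\le1+E$ on the unit circle. The maximum principle extends this bound to the disc. ∎

## Appendix B: Proof of Lemma 3

We use the following standard facts [16]. For a measure on $[0,1]$ with $m$ atoms, the orthogonal polynomials of degree below $m$ have simple zeros in the interior of the convex hull of the support. The one of degree $m$ vanishes at the atoms. With positive leading coefficients, these polynomials satisfy a three-term recurrence for multiplication by $\lambda$. Its off-diagonal coefficients are positive and its diagonal coefficients are nonnegative.

*The birth–death chain* (cf. [10]). Let $(\cdot,\cdot)$ be the inner product of $L^2(\nu+\delta_1)$, and let $U_0,\dots,U_M$ be its orthogonal polynomials, normalized by $U_i(1)=1$. Define
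$$\hat\pi(i)=\frac1{(U_i,U_i)},\qquad\hat P(i,j)=\hat\pi(j)\,(\lambda U_i,U_j).$$
On the support of $\nu+\delta_1$ we have $\lambda U_i=\sum_j\hat P(i,j)U_j$ and $\mathbf 1_{\{1\}}=\sum_i\hat\pi(i)U_i$. Evaluating both at $1$ shows that $\hat P$ is stochastic and that $\hat\pi$ is a probability vector.

Thus $\hat P$ is an irreducible birth–death chain, reversible for $\hat\pi$, and aperiodic because $\hat P(0,0)>0$. Moreover,
$$\hat P^t(0,j)=\hat\pi(j)\,(\lambda^t,U_j).\tag{B.1}$$
For $j=0$ this reads $\hat P^t(0,0)/\hat\pi(0)=1+\int\lambda^td\nu$. So the spectral measure at state $0$ is $\nu$.

*The minimizers.* Put $F_k=\sum_{i\le k}\hat\pi(i)$. For $Q=\sum_{i\le k}c_iU_i$ with $\sum_ic_i=1$, we have $1+\int Q^2d\nu=\sum_ic_i^2/\hat\pi(i)$. The unique minimizer and its value are therefore
$$Q_k=\frac1{F_k}\sum_{i\le k}\hat\pi(i)U_i,\qquad\chi_k^2=\frac1{F_k}-1.\tag{B.2}$$
The first-order condition is
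$$\int Q_k\,(1-\lambda)V\,d\nu=0\qquad\text{whenever }\deg V<k.\tag{B.3}$$
So the $Q_k$ are the orthogonal polynomials of $(1-\lambda)\nu$. This locates their zeros, and $Q_k=\prod_i\frac{\lambda-\vartheta_i}{1-\vartheta_i}$ gives the formula for $\tau_k$.

*The dual chain* (cf. [11]). For $k<M$, the recurrence writes $\lambda Q_k$ as a nonnegative combination of $Q_{k-1},Q_k,Q_{k+1}$. Its coefficients sum to one, by evaluation at $1$. Use them as the transition probabilities of a chain $Y_t$ started at $0$ and absorbed at $M$. Let $S_k$ be its hitting time of $k$, which is almost surely finite.

For $z\ge1$, the process $z^{-t}Q_{Y_t}(z)$ stopped at $S_k$ is a bounded martingale. Hence
$$\mathbb E\,z^{-S_k}=\frac1{Q_k(z)}=\prod_i\frac{1-\vartheta_i}{z-\vartheta_i}.$$
So $S_k$ has the law stated in (c), and $\tau_k=\mathbb ES_k$ increases strictly with $k$. This completes (a).

*Part (b).* We can write
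$$\frac{Q_j-Q_k}{1-\lambda}=\tau_k-\tau_j+(1-\lambda)V\qquad\text{with }\deg V<k-1.$$
By (B.3), $\int Q_{k-1}d\nu=\chi_{k-1}^2$ and $\int(Q_j-Q_k)^2d\nu=\chi_j^2-\chi_k^2$. Integrating the display against $Q_{k-1}d\nu$ and applying Cauchy–Schwarz gives
$$(\tau_k-\tau_j)\chi_{k-1}^2=\int\frac{Q_{k-1}(Q_j-Q_k)}{1-\lambda}\,d\nu\le t_x\,\chi_{k-1}\chi_j.$$
Since $\chi_{k-1}>0$, (b) follows.

*Part (c).* On the support of $\nu+\delta_1$ we have $\lambda Q_M=Q_M$, so $\lambda^t=\mathbb E\,Q_{Y_t}(\lambda)$ there. Equations (B.1) and (B.2) give
$$\hat P^t(0,j)=\hat\pi(j)\,\mathbb E\big[\mathbf 1\{j\le Y_t\}/F_{Y_t}\big].$$
With $F=F_{k-1}$, it follows that
$$\hat P^t(0,\{0,\dots,k-1\})-F=\mathbb E\min\{1,F/F_{Y_t}\}-F\ge(1-F)\Pr(S_k>t).\tag{B.4}$$
Let the performance take the values $0$ and $1$, with
$$r_j(1)=c\,\mathbf 1\{j\ge k\},\qquad c=\frac{\eta^2}{F+\eta^2(1-F)}\le1.$$
Then $R-1=cF/(1-c(1-F))=\eta^2$, so the system observed at $0$ has data $(\nu,\eta)$. Its predictability is $c$ times the left side of (B.4). By (B.2), $c(1-F)=\eta^2\chi_{k-1}^2/(1+\eta^2\chi_{k-1}^2)$. ∎

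## Appendix C: Proof of Theorem 3

Fix $0<\delta<1-\epsilon$. We build a chain that shows only $m$ slow modes at $x$ but needs almost $2m$ relaxation times to mix.

*Step 1: a late distribution.* Let $\phi_i$ be the orthonormal Laguerre polynomials for $e^{-s}ds$ on $[0,\infty)$, with positive leading coefficients. They satisfy
$$s\phi_i=(i+1)\phi_{i+1}+(2i+1)\phi_i+i\phi_{i-1}.$$
Put $\phi=J^{-1/2}\sum_{J^2-J<i\le J^2}\phi_i$. In this basis, $(s-4J^2)\phi$ has four boundary coefficients of size $O(J^{3/2})$ and at most $J$ others, of size $O(J^{1/2})$. Hence
$$\int(s-4J^2)^2\phi^2e^{-s}ds=O(J^3).$$
Let $m=2J^2+1$ and $\psi=\phi^2+1/J$, a positive polynomial of degree $m-1$. For large $J$, Chebyshev's inequality shows that more than a fraction $1-\delta$ of the mass of $\psi e^{-s}$ lies beyond $(2-\delta)m$.

By convergence of Riemann sums, we can fix a small $h\in(0,1)$ with the following property. For $\theta=1-h$, the probability mass function $p(t)\propto\psi(ht)\theta^t$ on $t\ge0$ satisfies
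$$\sum_{t>t_0}p(t)>1-\delta>\epsilon,\qquad t_0=\lfloor(2-\delta)m/h\rfloor.\tag{C.1}$$

*Step 2: a one-way chain.* Define $P_0$ on $\{0,\dots,N+m\}$ as follows. State $0$ is absorbing. States $1,\dots,N$ move down by one with probability one. The last $m$ states move down with probability $h$ and otherwise stay.

With $\mathsf S$ the shift $\mathsf Sp(t)=p(t+1)$, set
$$\sigma_t(0)=\sum_{s\le t}p(s),\qquad\sigma_t(i)=p(t+i)\quad(1\le i\le N),$$
$$\sigma_t(N+i)=h^{-i}\big((\mathsf S-\theta)^{i-1}p\big)(t+N+1)\quad(1\le i\le m).$$
Since $(\mathsf S-\theta)^mp=0$, substitution gives $\sigma_{t+1}=\sigma_tP_0$. The finite differences of $\psi(h\,\cdot)$ of order at most $m-1$ are eventually positive, so we can fix $N$ with $\sigma_0>0$ everywhere. The total mass of $\sigma_t$ is constant and tends to one, so each $\sigma_t$ is a probability vector.

Each coordinate of $\sigma_t$ is a constant plus a polynomial in $t$ times $\theta^t$. Hence $\sigma_0=\sigma_0\Pi_0$, where $\Pi_0$ is the Riesz projection of $P_0$ for the eigenvalues $1$ and $\theta$. This projection has rank $m+1$, and the only other eigenvalue of $P_0$ is $0$.

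*Step 3: reversibility.* Let $P_\zeta$ follow $P_0$ with probability $1-\zeta$ and otherwise move up by one, staying put at the top. This is an irreducible birth–death chain. Its stationary law $\tilde\pi$ tends to the point mass at $0$ as $\zeta\to0$, since that is the only stationary law of $P_0$.

The matrix $\tilde P(y,y')=(1-\zeta)P_\zeta(y,y')+\zeta\tilde\pi(y')$ has positive entries, is reversible for $\tilde\pi$, and tends to $P_0$. Let $\tilde\Pi$ be its spectral projection for the eigenvalue $1$ and the $m$ eigenvalues near $\theta$. Let $W$ be the span of the corresponding eigenfunctions.

Then $\tilde\Pi\to\Pi_0$ and $\tilde\Pi\mathbf 1=\mathbf 1$. For small $\zeta$, the vector $\sigma=\sigma_0\tilde\Pi$ is therefore a positive probability vector close to $\sigma_0$. By reversibility, its density $g=\sigma/\tilde\pi$ lies in $W$.

*Step 4: the observed state.* Add a state $x$ and define
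$$P(x,y)=\sigma(y),\qquad P(y,x)=c\,g(y),\qquad P(y,y')=\tilde P(y,y')-c\,g(y)\sigma(y').$$
For small $c>0$ this is an irreducible, aperiodic transition matrix. It is reversible for the weights $c$ at $x$ and $\tilde\pi(y)$ at $y$.

Extend the functions of $W$ by zero at $x$. The space $\mathbb R\mathbf 1_x\oplus W$ is $P$-invariant and contains $\mathbf 1_x$, so only its $m+2$ eigenvalues can have $f_j(x)\ne0$. One of them is $1$. As $c\to0$ and then $\zeta\to0$, one of the others tends to $0$ and the remaining $m$ tend to $\theta$. The zeros of $Q_M$ are the atoms of $\nu$, so Lemma 3(a) gives, for suitably small parameters,
$$\tau(\epsilon)\le\tau_M\le(m+2)/h,\qquad t_x\le2/h.$$

In the same limit, $P^{t_0+1}(x,\cdot)\to\sigma_{t_0}$, and the stationary law tends to the point mass at $0$. With $Z_n=X_n$, (C.1) gives $D_x(t_0+1)>\epsilon$. Hence $H_\epsilon(x)\ge(2-\delta)m/h$.

It follows that $H_\epsilon(x)/\tau(\epsilon)\ge(2-\delta)m/(m+2)$. By (5), also $\tau(\epsilon)/t_x\ge m/(8\Lambda)$. Let $\delta\to0$ and $J\to\infty$. The upper bound in (4) shows that the ratio $H_\epsilon(x)/\tau(\epsilon)$ tends to $2$. ∎

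## Appendix D: Proof of Proposition 1

We use Corollary 1 with $d=2$ and nearly geometric nodes, as in classical rational approximation [17]. For $j\in\mathcal V$, put $z=\lambda_j^2$ and $s=(1-z)/(1+z)$. Then $s\in[\xi,1]$, so $s=\xi\cosh y$ for some $y\ge0$. For a step $h>0$, let $y_i=(i-\frac12)h$ and $s_i=\xi\cosh y_i$.

For each $i\ge1$ with $s_i\le1$, give $B$ the zero $(1-s_i)/(1+s_i)$. Its factor has delay $1/s_i$ and modulus $|s-s_i|/(s+s_i)$ at $z$.

Add $\lceil\sum_{i\ge1:\,s_i>1}1/s_i\rceil$ zeros at the origin. For $s_i>1$, convexity of $\operatorname{artanh}$ gives $z^{1/s_i}\le(s_i-s)/(s_i+s)$. Therefore
$$|B(z)|\le\prod_{i\ge1}\frac{|\cosh y-\cosh y_i|}{\cosh y+\cosh y_i}=\prod_{i\in\mathbb Z}\Big|\tanh\frac{y-y_i}2\Big|\le\prod_{i\ge1}\tanh^2\frac{ih}2.$$
The last step holds because the $i$-th node on either side of $y$ lies within distance $ih$ of it.

We have $\int_0^\infty\log\coth(t/2)\,dt=\boldsymbol\pi^2/4$ and $\coth(t/2)\le1+2/t$. Comparing the logarithm of the last product with an integral gives
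$$|B(z)|\le\exp\Big(-\frac2h\int_h^\infty\log\coth\frac t2\,dt\Big)\le e^2\Big(1+\frac2h\Big)^2e^{-\boldsymbol\pi^2/(2h)}.$$
We can thus choose $h$ with $\boldsymbol\pi^2/h=\ell+O_\epsilon(\log2\ell)$ so that $|B(\lambda_j^2)|\le\epsilon e^{-\ell/2}$ for all $j\in\mathcal V$. Since $\sum_jf_j^2(x)=1/\pi(x)$, the hypothesis of Corollary 1 holds.

Every $w_i$ is at most $1/\xi$, and the delay of $B$ is at most
$$1+\frac1\xi\sum_{i\ge1}\frac1{\cosh y_i}\le\frac1\xi\Big(2+\frac{\boldsymbol\pi}{2h}\Big)=\frac{\ell+O_\epsilon(\log2\ell)}{2\boldsymbol\pi\xi}.$$
Corollary 1 with $w=1/\xi$ completes the proof. ∎
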